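# Curating an Event with Arbitrary Complements and Bounded Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a self-financing event can be curated when its quality is an arbitrary nonnegative monotone function of who takes part. We assume that the costs of paid agents and the values of paying agents lie in known positive intervals, with maximum-to-minimum ratios $\alpha$ and $\beta$.

Against the offline optimum, the best worst-case ratio of a prior-free, truthful-in-expectation mechanism with ex-post individual rationality and ex-post budget balance is exactly $\alpha(1+\ln\beta)$. Known priors, Bayesian incentives and ex-ante budget balance do not improve it.

When truthfulness must hold for every outcome of the coins, we compare with events whose total value is at least $1+\varepsilon$ times their cost. For $\alpha\ge2$ and $\varepsilon\in(0,1]$, the best ratio in large markets is $\Theta(\alpha(1+\ln\beta)/\varepsilon)$. A weaker bound, still independent of the number of agents, holds in every market. Posted prices and ascending clock auctions can lose an exponential factor. The results concern incentives, and we do not claim polynomial running time.

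## 1 Introduction

Much of algorithmic mechanism design rests on diminishing returns. When agents are substitutes, a designer can name prices, lose the agents who decline, and keep a good share of the objective. Hajiaghayi, Lahaie, Mahdavi and Shin [2026] take this route for a new two-sided problem, the curation of a self-financing event. Their designer pays *plus agents*, who improve the event, with money collected from *minus agents*, who make it worse. The model admits any monotone utility, but their guarantees concern additive and separable submodular utility.

We ask what can be achieved in the full model. Two examples show why complements matter there.

**Example 1: Staging a production.** A festival can stage an opera only if it hires the entire cast. It must also raise the entire fee from sponsors, some of whom the audience would rather not see. A single refusal, or a small shortfall, makes the rest of the cast worthless.

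**Example 2: Licensing sources for an LLM.** An answer may depend on a chain of licensed documents and be useless if one link is missing. The advertisements that pay for the documents may be harmless next to one answer and damaging next to another. Such a utility is neither submodular nor separable.

**Our model.** We keep the agents and the general utility of Hajiaghayi et al., and give the designer no prior. It knows only intervals $[c_{\min},c_{\max}]$ and $[v_{\min},v_{\max}]$, with positive endpoints, that contain the costs and the values. Write

$$\alpha=\frac{c_{\max}}{c_{\min}},\qquad \beta=\frac{v_{\max}}{v_{\min}},\qquad L=1+\ln\beta .$$

The designer may never run a deficit or leave a truthful agent worse off. An event has *margin* $K$ if the values of its minus agents total at least $K$ times the costs of its plus agents. The offline optimum is the best event of margin 1.

Since success may need the consent of every agent, one might expect any guarantee to vanish as the market grows. We show that it does not.

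1. Under truthfulness in expectation, the optimal worst-case ratio to the offline optimum is exactly $\alpha L$.
2. Under dominant strategies for every outcome of the coins, the optimal ratio at margin $1+\varepsilon$ is $\Theta(\alpha L/\varepsilon)$ in large markets, for $\alpha\ge2$ and $\varepsilon\in(0,1]$. In markets of any size it is $O(\alpha L(1+\ln\alpha)^2/\varepsilon^3)$.
3. A deterministic mechanism does at least as well as every sufficiently large event of margin $(1+\varepsilon)\alpha L$, even if utilities can be negative. No margin below $\alpha L$ suffices.

Sections 4 and 5 state these results, and the appendices contain the proofs.

### 1.1 Our Results and Techniques

We begin with truthfulness in expectation in Section 4. The offline optimum has no money left over for information rents. Our mechanism therefore holds it only with probability $1/(\alpha L)$, at the reported costs and values. Otherwise it holds a fundraiser, whose proceeds pay the rents. The matching lower bound shows that the two sides multiply. Private costs contribute the linear factor $\alpha$, and private values the logarithmic factor $L$.

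In Section 5 we require truthfulness for every outcome of the coins. Each agent then faces a price that cannot depend on its own bid, and all the prices must be nearly right at once. We let every price be a guess of the agent's rounded type, obtained by solving one shared hash equation. If the true profile satisfies the equation, all guesses are right together.

The difficulty lies in the other profiles, where wrong guesses commit the designer to payments that the minus agents may not cover. We remove every offer that could cause a deficit. We then show that, with constant probability, no offer is removed at the true profile. Using a single hash for both sides costs only one factor of $1/\varepsilon$, which is optimal.

The dependence of prices on other agents' bids is essential, even when types are independent. Already for $\alpha=1$ and $\beta=2$, sequential posted prices and ascending clock auctions can succeed with only exponentially small probability.

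## 2 Related Work

**Event curation.** Hajiaghayi et al. [2026] characterize the optimal Bayesian mechanism for additive utility, and give a constant approximation for separable submodular utility. Their prior-free result treats additive utility when no type exceeds a constant multiple of its share of the total value. That assumption permits types near zero and is incomparable with ours. They list more general utilities and broader prior-free guarantees as future work. We know of no earlier guarantee in this model that allows complements.

**Budget-feasible mechanism design.** Singer [2010] introduces procurement under a fixed public budget, and shows that complements can make truthful mechanisms arbitrarily bad. Positive results cover submodular objectives [Anari et al., 2014; Balkanski and Hartline, 2016; Han and Lu, 2026] and subadditive ones [Bei et al., 2012]. In our problem the budget must itself be raised from strategic agents, who also affect the objective.

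**Two-sided markets and public projects.** Myerson and Satterthwaite [1983] show that efficient trade can require a subsidy. The exact worst-case loss in gains from trade is now known for bilateral trade [Liu et al., 2026] and for matching markets [Bei et al., 2026]. Mailath and Postlewaite [1990] show that a public project needing everyone's consent is built with vanishing probability. Curation escapes that conclusion because minus agents can be excluded, and they value admission whoever is hired.

**Hats and prices.** The modular-sum strategy for guessing hats is folklore; see Butler et al. [2008]. Aggarwal et al. [2005] and Ben-Zwi et al. [2015] use hat puzzles to derandomize auctions, keeping revenue near its mean on every input. Theorem 5.7 follows their approach. Our other use of hats has the opposite aim, which is to extract nearly the whole surplus on a fixed fraction of the coin outcomes. The log-uniform price and its factor $1+\ln\beta$ are known from robust monopoly pricing [Eren and Maglaras, 2010]. Our removal of offers adapts the size-ordered alteration method for packing programs [Bansal et al., 2012; Chekuri et al., 2019].

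## 3 Model

The set $\mathcal N$ contains $n$ plus agents, and $\mathcal M$ contains $m$ minus agents. Plus agent $i$ has a private cost $c_i\in[c_{\min},c_{\max}]$ of being hired. Minus agent $j$ has a private value $v_j\in[v_{\min},v_{\max}]$ for being admitted. We write $\theta=(\mathbf c,\mathbf v)$ for the profile. An *event* is a set $S\subseteq\mathcal N\cup\mathcal M$, and

$$c(S)=\sum_{i\in S\cap\mathcal N}c_i,\qquad v(S)=\sum_{j\in S\cap\mathcal M}v_j .$$

**Utilities.** The designer has a known utility $u(S)\ge0$ that is nondecreasing in plus agents and nonincreasing in minus agents. For $K\ge1$, let

$$\mathrm{OPT}_K(\theta)=\max\{u(S): v(S)\ge K\,c(S)\}.$$

A mechanism has *ratio $r$ at margin $K$* if its expected utility is at least $\mathrm{OPT}_K(\theta)/r$ at every profile. A *worst-case* ratio must hold for all $n$, $m$ and $u$, with the two intervals fixed.

**Desiderata.** A mechanism selects an event, makes nonnegative payments to plus agents, and collects nonnegative charges from minus agents. Payoffs are quasilinear. Unless stated otherwise, we require two properties at every profile and for every outcome of the coins:

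- *Individual rationality* (IR): truthful agents have nonnegative payoffs.
- *Budget balance* (BB): the payments total at most the charges.

A mechanism is *truthful in expectation* (TIE) if truthful bidding maximizes each agent's payoff in expectation over the coins, whatever the others bid. It is *dominant-strategy incentive-compatible* (DSIC) if this holds for each outcome of the coins.

Fix an order on events by decreasing utility, with ties broken in advance. An agent becomes *stronger* when its cost falls or its value rises. We use the following standard observation.

**Lemma 3.1.** *Consider a feasibility condition that the empty event always meets. Suppose that an event's feasibility depends only on its members' types, and is preserved when a member becomes stronger. If an agent belongs to the first feasible event, it still does after becoming stronger.*

Given the other bids, the bids that put agent $k$ in the first feasible event therefore form an interval. Its *critical bid* $\tau_k$ is the supremum of this interval for a plus agent, and the infimum for a minus agent.

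## 4 Optimal Mechanism for General Utility

### 4.1 Optimal TIE Mechanism

**Theorem 4.1.** *For $1\le K\le\alpha$, Algorithm 1 is TIE, IR and BB, and has ratio $\alpha L/K$ at margin $K$.*

> **Algorithm 1: Event-or-fundraiser lottery**
>
> 1. Let $S$ be the first event with $v(S)\ge Kc(S)$, and let $\delta=K/(\alpha L)$. For $j\in S\cap\mathcal M$, let $x_j=(1+\ln(v_j/\tau_j))/L$.
> 2. With probability $\delta$, select $S$. Charge each of its minus agents $v_j$, and pay each of its plus agents $c_i$.
> 3. Otherwise, hire nobody. Admit each $j\in S\cap\mathcal M$ independently with probability $\frac{x_j-\delta}{1-\delta}$, and charge it $v_j\frac{1/L-\delta}{x_j-\delta}$ if admitted.
> 4. Let $Y$ be the money left after Step 2 or 3. Pay each $i\in S\cap\mathcal N$ a bonus $\delta(\tau_i-c_i)\,Y/\mathbb E[Y]$. The expectation is over the coins, and the bonus is zero if $\mathbb E[Y]=0$.

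The proof checks that each minus agent in $S$ pays a $1/L$ fraction of its value on average. This revenue covers the plus agents' critical bids with probability $\delta$. The bonus delivers each rent in the outcomes that have money to spare. The mechanism never admits a minus agent outside $S$.

### 4.2 Optimality among Bayesian Mechanisms

The lower bound holds under much weaker desiderata. Under a prior, a mechanism is *Bayesian incentive-compatible* (BIC) and *interim IR* if truthfulness and participation hold in expectation over the coins and the other agents' types. It is *ex-ante BB* if its expected deficit is nonpositive.

**Theorem 4.2.** *Fix the two intervals, $K\ge1$ and $\xi>0$, and let $u(S)=\mathbb 1[\mathcal N\subseteq S]$. There are arbitrarily large markets with independent priors in which $v(\mathcal M)\ge Kc(\mathcal N)$ with probability at least $1-\xi$, yet every BIC, interim IR and ex-ante BB mechanism has expected utility at most $K/(\alpha L)+\xi$.*

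A TIE, IR and BB mechanism meets these weaker desiderata under every independent prior. Letting $\xi\to0$ gives the exact ratio.

**Corollary 4.3.** *For $1\le K\le\alpha$, the optimal worst-case ratio of TIE, IR and BB mechanisms at margin $K$ is $\alpha L/K$. Against the offline optimum it is $\alpha(1+\ln\beta)$.*

## 5 Beyond Truthfulness in Expectation

Throughout this section, $\varepsilon\in(0,1]$ and $\rho=1+\varepsilon/3$. Define the grids

$$\Gamma_c=\{c_{\max}\rho^{-s}:s=0,1,\dots\}\cap[c_{\min},c_{\max}],$$

$$\Gamma_v=\{v_{\min}\rho^{s}:s=0,1,\dots\}\cap[v_{\min},v_{\max}].$$

Since $\ln\rho\ge\varepsilon/4$ and $\rho/(\rho-1)\le 4/\varepsilon$,

$$|\Gamma_c|\le\frac{4(1+\ln\alpha)}{\varepsilon},\qquad |\Gamma_v|\le\frac{4L}{\varepsilon},\qquad \sum_{t\in\Gamma_c}t\le\frac{4c_{\max}}{\varepsilon}. \tag{5.1}$$

Round costs up and values down to these grids. Call the rounded profile $z$, and write $c_z(S)$ and $v_z(S)$ for the rounded totals. Let $S(z)$ be the first event with $v_z(S)\ge c_z(S)$. Rounding changes each type by a factor of at most $\rho$, and $\rho^2\le1+\varepsilon$. Hence

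$$u(S(z))\ge\mathrm{OPT}_{1+\varepsilon}(\theta). \tag{5.2}$$

An *offer rule* gives each agent $k$ either no offer or a price $\pi_k(z_{-k})$ on its grid. A plus agent is hired at its price when $z_i\le\pi_i$. A minus agent is admitted at its price when $z_j\ge\pi_j$. These conditions are equivalent to $c_i\le\pi_i$ and $v_j\ge\pi_j$, so every offer rule is DSIC and IR.

To draw a *default price* $p$, sample $X\in[v_{\min},v_{\max}]$ with $\Pr[X\le t]=(1+\ln(t/v_{\min}))/L$, and round it up to $\Gamma_v$. If no grid point is large enough, there is no offer. For $t\in\Gamma_v$,

$$\mathbb E\big[p\,\mathbb 1[p\le t]\big]\ge\mathbb E\big[X\,\mathbb 1[X\le t]\big]=t/L. \tag{5.3}$$

### 5.1 Guess-and-Audit Pricing

Our main DSIC mechanism is *guess-and-audit pricing* (GAP), given in Algorithm 2. Let $P=1+\lceil32\alpha L/\varepsilon\rceil$. We call a profile *large* if

$$v(\mathcal M)\ge 50\,L\,(\ln P)\max\{c_{\max},v_{\max}\}.$$

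For fixed intervals and $\varepsilon$, every profile is large once $m$ is large enough.

**Theorem 5.1.** *GAP is DSIC, IR and BB at every profile. At every large profile, its expected utility is at least $\frac{\varepsilon}{68\alpha L}\,\mathrm{OPT}_{1+\varepsilon}(\theta)$.*

> **Algorithm 2: GAP**
>
> 1. Independently draw a uniform $r\in\mathbb Z_P$, a uniform injection $h_k$ from each agent's grid into $\mathbb Z_P$, and a default price $p_j$ for each minus agent. Let $H(z)=r+\sum_kh_k(z_k)$.
> 2. *Guess.* Agent $k$'s guess $g_k$ is the grid point with $H(g_k,z_{-k})=0$, if one exists. It is unique because $h_k$ is injective.
> 3. If $k$ has a guess, tentatively offer it $g_k$ when $k\in S(g_k,z_{-k})$, and make no offer otherwise.
> 4. If $k$ has no guess, offer it $p_k$ when it is a minus agent, and make no offer when it is a plus agent.
> 5. *Audit.* For a rounded profile $y$, let $R(y)$ be the revenue of the tentative rule. Let $Q_t(y)$ be the sum of the tentative offers to plus agents that are at most $t$ and are accepted at $y$. Withdraw plus agent $i$'s offer $\pi_i$ if $Q_{\pi_i}(y)>R(y)$ for some $y=(y_i,z_{-i})$ with $y_i\le\pi_i$.
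> 6. Execute the remaining offers.

**Proof overview.** The audit tests every bid with which an agent would accept, so its verdict ignores the agent's actual bid.

**Lemma 5.2 (Audit).** *Take any tentative offer rule for the plus agents and any function $R\ge0$. Step 5 produces an offer rule whose payments at each rounded profile $z$ total at most $R(z)$.*

With probability $1/P$ we have $H(z)=0$. Every guess is then correct, and the tentative rule selects exactly $S(z)$.

It remains to see that the audit leaves this outcome intact. If one plus agent lowers its rounded cost, the hash changes and all other guesses are scrambled. Most minus agents then face their default prices, while few plus agents receive offers. The deviation therefore produces a surplus.

**Lemma 5.3 (Survival).** *At a large profile, conditional on $H(z)=0$, with probability at least $1/2$ no offer to a member of $S(z)$ is withdrawn.*

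Thus GAP selects $S(z)$ with probability at least $1/(2P)$. Since $P\le34\alpha L/\varepsilon$ and $u\ge0$, Theorem 5.1 follows from (5.2).

The dependence on all three parameters is optimal.

**Theorem 5.4.** *Let $\alpha\ge2$ and $u(S)=\mathbb 1[\mathcal N\subseteq S]$. There are arbitrarily large markets in which every DSIC, IR and BB mechanism has ratio at least $\alpha L/(5400\,\varepsilon)$ at margin $1+\varepsilon$. The bound also holds for expected utilities under a known independent prior.*

Since $\mathrm{OPT}_1\ge\mathrm{OPT}_{1+\varepsilon}$, for $\alpha\ge2$ no DSIC mechanism has a finite worst-case ratio at margin 1. Together with Corollary 4.3, this separates TIE from DSIC by an unbounded factor.

### 5.2 Markets of Any Size

In a small market, default prices need not raise a predictable amount. We then guess the two sides separately. For the minus side this gives a general reduction.

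**Lemma 5.5 (Making values public).** *For each $w\in\Gamma_v^m$, let $A_w$ be a mechanism that takes the plus agents' bids and selects an event $E$. Suppose it is DSIC and IR for the plus agents, and always pays them at most $\sum_{j\in E\cap\mathcal M}w_j$. Then there is a DSIC, IR and BB mechanism for private values with the following property. At every profile, with probability $1/|\Gamma_v|$, it runs $A_w$ with $w$ equal to the rounded values.*

The mechanisms $A_w$ may depend on $w$ in any way, with no monotonicity.

**Theorem 5.6.** *For all $n$, $m$ and $u$, there is a DSIC, IR and BB mechanism with ratio $O(\alpha L(1+\ln\alpha)^2/\varepsilon^3)$ at margin $1+\varepsilon$.*

### 5.3 A Deterministic Mechanism for Well-funded Events

The preceding ratios use $u\ge0$, since an unsuccessful draw may admit minus agents and hire nobody. A larger margin removes both this assumption and the randomness. The threshold is again $\alpha L$.

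**Theorem 5.7.** *Let $u$ be monotone as before, but possibly negative. For some $A=O(\varepsilon^{-2}L(L+\ln(1/\varepsilon)))$, there is a deterministic DSIC, IR and BB mechanism whose utility at every profile is at least $u(\emptyset)$, and at least $u(S)$ for every event with*

$$v(S)\ge\max\{(1+\varepsilon)\alpha L\,c(S),\;A\,v_{\max}\}.$$

*The factor $(1+\varepsilon)\alpha L$ cannot be replaced by any $K\in[1,\alpha L)$, for any $A$ independent of the market size.*

### 5.4 Limits of Posted Pricing

In an *ascending clock auction* [Milgrom and Segal, 2020], each minus agent faces nondecreasing prices, chosen adaptively from earlier responses and the coins. It leaves permanently when its price exceeds its value. Only remaining agents may be admitted, and each pays at most the last price it accepted. Sequential posted pricing is a special case.

**Proposition 5.8.** *Let $n=5m/4$, let every cost be 1, and let $u(S)=\mathbb 1[\mathcal N\subseteq S]$. Draw the values independently and uniformly from $\{1,2\}$. Then $\mathrm{OPT}_{1.1}=1$ with probability tending to 1 as $m\to\infty$, but every IR and BB ascending clock auction has expected utility at most $e^{-m/32}$.*

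On the same instances, Theorem 5.6 gives a constant ratio.

## 6 Conclusion

We determined the cost of private information in curating an event with arbitrary complements and bounded types. It is exactly $\alpha(1+\ln\beta)$ under truthfulness in expectation. In large markets with $\alpha\ge2$, dominant strategies require a margin $1+\varepsilon$ and cost a further factor $\Theta(1/\varepsilon)$.

Our DSIC bounds do not match in small markets. Our mechanisms also assume that the offline problem can be solved, and Theorem 5.7 is an existence result. Finally, our ratio guarantees use the model's assumption that a minus agent's value does not depend on who is hired. It would be interesting to learn what survives when it does.

## Appendix A: Remaining Proofs in Sections 3 and 4

### A.1 Proof of Lemma 3.1

Let $S\ni k$ be the first feasible event before $k$ becomes stronger, and let $S'$ be the first one afterwards. The event $S$ remains feasible, so $S'$ comes no later than $S$. If $k\notin S'$, then $S'$ was already feasible before the change. This forces $S'=S$, a contradiction. ∎

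### A.2 Proof of Theorem 4.1

**The lottery is well defined.** Since $K\le\alpha$ and $v_{\min}\le\tau_j\le v_j\le v_{\max}$, we have

$$\delta\le1/L\le x_j\le1.$$

So Step 3 uses a probability in $[0,1]$ and a charge in $[0,v_j]$. The charge is never used if $x_j=\delta$, and Step 3 is never reached if $\delta=1$. Overall, $j\in S\cap\mathcal M$ is admitted with probability $x_j$. Its expected charge is $\delta v_j+(1/L-\delta)v_j=v_j/L$.

**BB and IR.** We have $Y\ge0$ because $v(S)\ge c(S)$. Also $\mathbb E[Y]=v(S)/L-\delta c(S)$. Using $c_i\le\tau_i\le c_{\max}\le\alpha c_i$,

$$0\le\sum_{i\in S\cap\mathcal N}\delta(\tau_i-c_i)\le\delta\alpha\,c(S)-\delta c(S)=\frac{Kc(S)}{L}-\delta c(S)\le\mathbb E[Y].$$

The bonuses are therefore nonnegative and total at most $Y$, which proves BB. A hired plus agent receives at least its bid, and an admitted minus agent pays at most its bid. This proves IR.

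**Truthfulness.** A bid that leaves an agent outside $S$ gives it payoff zero.

A bid that puts plus agent $i$ in $S$ gives it hiring probability $\delta$ and expected payment $\delta\tau_i$. This also holds when $\mathbb E[Y]=0$, since the last display then forces the bid to equal $\tau_i$. The agent's expected payoff is $\delta(\tau_i-c_i)$. By Lemma 3.1, this is nonnegative if the truthful bid puts $i$ in $S$, and nonpositive otherwise.

A bid $b$ that puts minus agent $j$ in $S$ gives it expected payoff

$$\frac{v_j(1+\ln(b/\tau_j))-b}{L}.$$

Over all $b>0$, this is maximized at $b=v_j$, where it equals $v_j\ln(v_j/\tau_j)/L$. That quantity is nonnegative if the truthful bid puts $j$ in $S$, and nonpositive otherwise. Thus truthful bidding is optimal on both sides.

**Utility.** The event $S$ has utility $\mathrm{OPT}_K(\theta)$ and is selected with probability at least $\delta$. All other outcomes have nonnegative utility. ∎

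### A.3 Proof of Theorem 4.2

Draw each value from the equal-revenue distribution

$$\Pr[v_j\ge t]=v_{\min}/t,\qquad t\in[v_{\min},v_{\max}].$$

Its mean is $v_{\min}L$. With independent types, a BIC and interim IR mechanism collects at most $\sup_t t\Pr[v_j\ge t]$ from agent $j$ in expectation [Myerson, 1981]. Hence

$$\mathbb E[\text{revenue}]\le m\,v_{\min}. \tag{A.1}$$

Independently, let each plus agent be *high*, with cost $c_{\max}$, with probability $\eta=n^{-1/2}$. Otherwise it is *low*, with cost $c_{\min}$. For a small $\zeta>0$, take

$$m=\left\lceil\frac{(1+\zeta)Knc_{\min}}{v_{\min}L}\right\rceil .$$

In probability, $c(\mathcal N)/n\to c_{\min}$ and $v(\mathcal M)/n\to(1+\zeta)Kc_{\min}$. So $v(\mathcal M)\ge Kc(\mathcal N)$ with probability tending to 1.

Let $a_i,a_i'$ be the interim hiring probabilities of agent $i$ when high and when low. Let $T_i,T_i'$ be the corresponding interim payments. Interim IR gives $T_i\ge c_{\max}a_i$. BIC then gives

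$$T_i'-c_{\min}a_i'\ge T_i-c_{\min}a_i\ge(c_{\max}-c_{\min})a_i .$$

The expected payment to $i$ is therefore at least

$$c_{\min}\Pr[i\text{ is hired}]+(c_{\max}-c_{\min})a_i .$$

Let $F$ be the outcome that all plus agents are hired, let $q=\Pr[F]$, and let $Z$ count the high agents. Then

$$\eta\sum_ia_i\ge\mathbb E[Z\,\mathbb 1_F]\ge\eta nq-\mathbb E|Z-\eta n|\ge\eta nq-\sqrt{\eta n}.$$

Thus the expected total payment is at least $nc_{\max}(q-n^{-1/4})$. By ex-ante BB and (A.1),

$$q\le\frac{mv_{\min}}{nc_{\max}}+n^{-1/4}=\frac{(1+\zeta)K}{\alpha L}+o(1).$$

Choose $\zeta$ small and then $n$ large. ∎

## Appendix B: Remaining Proofs in Section 5

We use the Chernoff bounds in the following form. Let $X$ be a sum of independent variables in $[0,b]$, and let $0<\gamma<1$. Then

$$\mathbb E X\ge\mu\ \Rightarrow\ \Pr[X\le(1-\gamma)\mu]\le e^{-\gamma^2\mu/(2b)}, \tag{B.1}$$

$$\mathbb E X\le\mu\ \Rightarrow\ \Pr[X\ge3\mu]\le e^{-\mu/b}. \tag{B.2}$$

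### B.1 Proof of Lemma 5.2

Whether $i$'s offer is withdrawn depends only on $z_{-i}$, so the result is an offer rule. Suppose that some plus agent is hired at $z$, and take one with the highest price $t$. Its offer passed the test with $y=z$, so $Q_t(z)\le R(z)$. Every payment at $z$ is an accepted tentative offer of at most $t$. The payments therefore total at most $Q_t(z)$. ∎

### B.2 Proof of Lemma 5.3

By (5.1), both grids have at most $(P-1)/8$ points. Put

$$V=v_z(\mathcal M),\qquad \kappa=\frac{V}{Lv_{\max}},\qquad \kappa'=\frac{V}{Lc_{\max}}.$$

The profile is large and $V\ge\frac34v(\mathcal M)$, so $\kappa,\kappa'\ge32\ln P$. Since $r$ is uniform, conditioning on $H(z)=0$ does not change the joint law of the injections and the default prices.

Each plus agent $i\in S(z)$ is tentatively offered $z_i$. It passes the test $y=z$, because $c_z(S(z))\le v_z(S(z))$. Now consider a test $y=(y_i,z_{-i})$ with $y_i<z_i$, and let $\Delta=h_i(z_i)-h_i(y_i)\ne0$. An agent $k\ne i$ has guess $t$ at $y$ exactly when

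$$h_k(t)-h_k(z_k)=\Delta. \tag{B.3}$$

For a fixed nonzero $\Delta$, this has probability $1/(P-1)$ for each $t\ne z_k$, and probability zero for $t=z_k$. The guesses of different agents are independent.

**Revenue.** For each nonzero $\Delta\in\mathbb Z_P$, let $R_\Delta$ be the sum of $p_j\mathbb 1[p_j\le z_j]$ over the minus agents $j$ for which (B.3) has no solution. Any test with this $\Delta$ has $R(y)\ge R_\Delta$.

Each minus agent is included with probability at least $7/8$, independently of its default price. By (5.3), $\mathbb E R_\Delta\ge7V/(8L)$. Applying (B.1) with $\gamma=3/7$ gives

$$\Pr[R_\Delta\le V/(2L)]\le e^{-9\kappa/112}\le e^{-\kappa/13}.$$

The probability that this occurs for some $\Delta$ is at most $Pe^{-\kappa/13}\le1/P\le1/33$.

**Payments.** Suppose that plus agent $k\ne i$ accepts a tentative offer at $y$. Then $g_k\ge y_k$ and $k\in S(g_k,y_{-k})$, so $k\in S(y)$ by Lemma 3.1. The event $S(y)$ does not depend on the coins. It has at most $V/c_{\min}$ plus agents, since its rounded cost is at most $V$.

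Let $T$ be the sum of the guesses at $y$ of the plus agents in $S(y)\setminus\{i\}$, counting a missing guess as zero. Given $h_i$, its terms are independent and lie in $[0,c_{\max}]$. By (5.1),

$$\mathbb E[T\mid h_i]\le\frac{V}{c_{\min}}\cdot\frac{4c_{\max}}{\varepsilon(P-1)}=\frac{4\alpha V}{\varepsilon(P-1)}\le\frac{V}{8L}. \tag{B.4}$$

By (B.2), $\Pr[T\ge3V/(8L)]\le e^{-\kappa'/8}$. The number of tests $(i,y_i)$ is at most

$$\frac{V}{c_{\min}}|\Gamma_c|=\alpha L\kappa'|\Gamma_c|\le\frac{\kappa'P^2}{256}.$$

Using $\kappa'\le16e^{\kappa'/16}$, the probability that some test has $T\ge3V/(8L)$ is at most $P^2e^{-\kappa'/16}/16\le1/16$.

**Combining the bounds.** We have $z_i\le c_{\max}\le V/(8L)$. So with probability at least $1-1/33-1/16>1/2$, every test with $y_i<z_i$ satisfies

$$Q_{z_i}(y)\le z_i+T<\frac{V}{2L}<R(y).$$

In that case no offer to a member of $S(z)$ is withdrawn. ∎

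### B.3 Proof of Theorem 5.4

Use the equal-revenue values of Appendix A.3. Independently, let each plus agent be *expensive* with probability $1/\alpha$, in which case its cost is uniform on $[c_{\max}/2,c_{\max}]$. Otherwise its cost is $c_{\min}$. The mean cost $\bar c$ is at most $2c_{\min}$. Take

$$m=\left\lceil\frac{(1+2\varepsilon)n\bar c}{v_{\min}L}\right\rceil .$$

Call a profile *typical* if it has at least $n/(2\alpha)$ expensive agents and satisfies

$$(1+\varepsilon)c(\mathcal N)\le v(\mathcal M)\le c(\mathcal N)+6\varepsilon nc_{\min}.$$

By the law of large numbers, the profile is typical with probability $1-o(1)$. At typical profiles, $\mathrm{OPT}_{1+\varepsilon}=1$.

Fix the mechanism's coins. By DSIC, the costs at which $i$ is hired, given $\theta_{-i}$, form an initial interval on which its payment is constant. Let $\sigma_i(\theta_{-i})$ be the supremum of that interval, or zero if it is empty. By IR, $i$ is paid at least $\sigma_i$ whenever it is hired.

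**High thresholds are rare.** If $\sigma_i>c_{\max}/2$, then $i$ is hired at cost $c_{\min}$, which it has with probability at least $1/2$. Its expected payment is thus at least $\frac{c_{\max}}4\Pr[\sigma_i>c_{\max}/2]$. For large $n$, (A.1) bounds the expected revenue by $7nc_{\min}/L$. By BB,

$$\sum_i\Pr[\sigma_i>c_{\max}/2]\le\frac{28n}{\alpha L}. \tag{B.5}$$

**Success needs many accurate thresholds.** Call $i$ *tight* if it is expensive and $0\le\sigma_i-c_i\le24\varepsilon c_{\max}$. Suppose that all plus agents are hired at a typical profile. Then IR and BB give

$$\sum_i(\sigma_i-c_i)\le v(\mathcal M)-c(\mathcal N)\le6\varepsilon nc_{\min}.$$

Every term is nonnegative, so at most $n/(4\alpha)$ terms exceed $24\varepsilon c_{\max}$. Hence at least $n/(4\alpha)$ agents are tight.

Since $\sigma_i$ is independent of $c_i$,

$$\Pr[i\text{ is tight}]\le\frac1\alpha\cdot\frac{24\varepsilon c_{\max}}{c_{\max}/2}\cdot\Pr[\sigma_i>c_{\max}/2].$$

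By Markov's inequality and (B.5), the probability that the profile is typical and all plus agents are hired is at most

$$\frac{4\alpha}{n}\cdot\frac{48\varepsilon}{\alpha}\cdot\frac{28n}{\alpha L}=\frac{5376\,\varepsilon}{\alpha L}.$$

Average over the coins and take $n$ large. ∎

### B.4 Proof of Lemma 5.5

Draw the coins of all the mechanisms $A_w$ in advance. Let $s=|\Gamma_v|$, fix a bijection $\ell:\Gamma_v\to\mathbb Z_s$, and draw $r\in\mathbb Z_s$ independently and uniformly. Let $w$ be the vector of rounded values. For each minus agent $j$, define $g_j$ by

$$r+\ell(g_j)+\sum_{j'\ne j}\ell(w_{j'})=0 .$$

Offer $j$ the price $g_j$ if $A_{(g_j,w_{-j})}$ selects $j$ on the reported costs. Otherwise make no offer. This offer ignores $j$'s own bid.

If $r+\sum_j\ell(w_j)=0$, hire and pay plus agents according to $A_w$. Otherwise hire and pay nobody. The choice between the two branches ignores the plus agents' bids, so the mechanism is DSIC and IR on both sides.

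The first branch has probability $1/s$, and in it $g_j=w_j$ for all $j$. The admitted minus agents are then exactly those that $A_w$ selects, and each pays $w_j$. Both branches are therefore BB. ∎

### B.5 Proof of Theorem 5.6

We construct the mechanisms $A_w$ of Lemma 5.5. Fix the rounded values $w$, and let $V=\sum_jw_j$. Put

$$\Lambda=\frac{4(1+\ln\alpha)}{\varepsilon},\qquad P'=1+\lceil36\alpha\Lambda^2\rceil .$$

Run GAP with modulus $P'$, hashing only the plus agents and making offers only to them. At a rounded profile $y$, admit $S(y)\cap\mathcal M$ if $H(y)=0$, and admit all of $\mathcal M$ otherwise. Audit with $R(y)$ equal to the total rounded value of the admitted agents. By Lemma 5.2, this meets the hypotheses of Lemma 5.5.

Condition on $H(z)=0$. As before, the tests with $y=z$ pass. Consider a plus agent $i\in S(z)$ and a test with $y_i<z_i$. Here $H(y)\ne0$, so $R(y)=V$.

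Let $T$ be the sum of the guesses at $y$ that are at most $z_i$, over the plus agents in $S(y)\setminus\{i\}$. As in Appendix B.2, the test passes if $T\le V-z_i$. Given $h_i$, the terms of $T$ are independent and lie in $[0,z_i]$. The calculation in (B.4) bounds their total mean by $\lambda V$, where

$$\lambda=\frac{\alpha\Lambda}{P'-1}\le\frac14 .$$

**Agents with $z_i\le V/2$.** Given $h_i$, the variance of $T$ is at most $z_i\lambda V$. Chebyshev's inequality gives

$$\Pr[T>V/2]\le16\lambda z_i/V.$$

The rounded costs in $S(z)$ total at most $V$, and each agent has at most $\Lambda$ tests. Together, these tests fail with probability at most $16\lambda\Lambda$.

**An agent with $z_i>V/2$.** There is at most one such agent in $S(z)$. If it exists, then $V<2c_{\max}$, so each $S(y)$ has fewer than $2\alpha$ plus agents. A test can fail only if one of them, other than $i$, has a guess. This has probability at most $2\alpha\Lambda/(P'-1)$ per test.

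The total failure probability is at most $18\alpha\Lambda^2/(P'-1)\le1/2$. So $A_w$ selects $S(z)$ with probability at least $1/(2P')$. By Lemma 5.5 and (5.2), the ratio is at most

$$2P'|\Gamma_v|=O\!\left(\alpha L(1+\ln\alpha)^2/\varepsilon^3\right).$$

∎

### B.6 Proof of Theorem 5.7

We use the following case of the Lovász local lemma [Alon and Spencer, 2016, Lemma 5.1.1]. Let $0<\eta<1$. Suppose that each of finitely many bad outcomes $B$ is mutually independent of all but $d_B$ others, and that $\Pr[B]\le\eta(1-\eta)^{d_B}$. Then with positive probability none occurs.

Set

$$\nu=\frac{\varepsilon^2}{64L},\qquad \eta=\frac{\nu}{2\beta|\Gamma_v|},\qquad A_0=\frac{\ln(1/\eta)}{\nu},\qquad A=\frac43A_0 .$$

By (5.1), $A$ has the stated order.

For rounded values $w$, write $w(E)=\sum_{j\in E\cap\mathcal M}w_j$. Call $E$ *well-funded* if it is empty or

$$w(E)\ge\max\{\rho Lc_{\max}|E\cap\mathcal N|,\;A_0v_{\max}\}.$$

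Let $E(w)$ be the first well-funded event. Every $S$ in the theorem is well-funded, because $\alpha c(S)\ge c_{\max}|S\cap\mathcal N|$, $\rho^2\le1+\varepsilon$ and $\rho\le4/3$. Thus $u(E(w))\ge u(S)$, and also $u(E(w))\ge u(\emptyset)$.

**The mechanism.** Hire the plus agents in $E(w)$ at price $c_{\max}$, ignoring their bids. For each pair $(j,w_{-j})$, draw an independent default price $p_j(w_{-j})$. Offer $j$ the larger of this price and the least grid value that puts $j$ in $E(\cdot,w_{-j})$. If either does not exist, make no offer. This mechanism is DSIC and IR.

By Lemma 3.1, $j$ is admitted exactly when $j\in E(w)$ and $p_j(w_{-j})\le w_j$. The outcome has the plus agents of $E(w)$ and a subset of its minus agents. Its utility is therefore at least $u(E(w))$.

**Fixing the prices.** For each $w$ with $E(w)\neq\emptyset$, let $W=w(E(w))$. Let $B_w$ be the bad outcome

$$\sum_{j\in E(w)\cap\mathcal M}p_j(w_{-j})\,\mathbb 1[p_j(w_{-j})\le w_j]<\frac{W}{\rho L}.$$

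If $B_w$ does not occur, the revenue at $w$ covers all the hired agents. By (5.3), the sum has mean at least $W/L$. Since $1-1/\rho\ge\varepsilon/4$, (B.1) gives

$$\Pr[B_w]\le e^{-2\nu W/v_{\max}}.$$

The outcome $B_w$ involves at most $W/v_{\min}$ default prices, and each price is involved in at most $|\Gamma_v|$ bad outcomes. So we may take $d_{B_w}\le\beta|\Gamma_v|W/v_{\max}$. Using $1-\eta\ge e^{-2\eta}$ and $W\ge A_0v_{\max}$,

$$\eta(1-\eta)^{d_{B_w}}\ge\eta\,e^{-\nu W/v_{\max}}\ge e^{-2\nu W/v_{\max}}.$$

By the local lemma, some choice of prices avoids every bad outcome. Fixing it gives a deterministic BB mechanism.

**Optimality of the factor.** Suppose that the guarantee held with some $K\in[1,\alpha L)$. In large enough instances of Theorem 4.2, it would apply to $S=\mathcal N\cup\mathcal M$ with probability at least $1-\xi$. This would give $1-\xi\le K/(\alpha L)+\xi$, which fails for small $\xi$. ∎

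### B.7 Proof of Proposition 5.8

We have $v(\mathcal M)/m\to3/2$ in probability, and $1.1\cdot\frac54<\frac32$. This proves the first claim.

Say that a minus agent is *tested* when its price first exceeds 1. An untested agent pays at most 1. A tested agent pays at most 2 if its value is 2, and pays nothing otherwise.

Before its test, an agent's responses reveal nothing about its value. Record $+1$ for each tested agent of value 2, and $-1$ for each tested agent of value 1. The successive records are the steps of a simple symmetric random walk $(W_s)$, stopped after at most $m$ steps. The revenue is at most $m+\max_{s\le m}W_s$.

By IR and BB, hiring every plus agent requires revenue at least $5m/4$. The maximal form of Hoeffding's inequality, $\Pr[\max_{s\le m}W_s\ge a]\le e^{-a^2/(2m)}$, with $a=m/4$, bounds the probability of this by $e^{-m/32}$. ∎
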